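\documentclass[11pt]{article}
\usepackage{fullpage,natbib,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\def\cX{\mathcal{X}}
\def\sfS{\mathsf{S}}
\def\sfR{\mathsf{R}}
\def\sfW{\mathsf{W}}
\def\sfY{\mathsf{Y}}
\def\bbE{\mathbb{E}}

\title{Optimal Round Complexity for Distributed Kernel-based Sampling Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted kernel herding (WKH) and sequential Bayesian quadrature (SBQ) choose one point at a time, so a direct distributed implementation spends $n$ rounds of communication on $n$ points. We show that $n^{1/3}$ rounds suffice when the candidates are split at random. A simple algorithm reaches squared maximum mean discrepancy $O(1/n+1/T^3)$ in $T$ rounds and transmits $O(n)$ points per machine, whatever the kernel and the number of candidates. Under the usual conditioning assumption it also retains the geometric rate of the sequential algorithms, for targets with any number of atoms. In both settings its number of rounds is optimal up to a constant, even among protocols with nearly linear communication. For an adversarial split of $N$ candidates and a communication budget $K$, the optimal error has order $\min\{T,\log N/\log K\}/T^3$. These results settle a question of Khanna, Hodgkinson and Mahoney, whose one-round algorithm we show can fail with two atoms.
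\end{abstract}

\section{Introduction}

Many statistical computations replace an integral against a probability measure $\pi$ by a short weighted sum,
\[
\int f\,d\pi\approx\sum_{i=1}^n w_i f(x_i).
\]
Kernel herding \citep{chen} chooses the points greedily in order to reduce the maximum mean discrepancy (MMD) between the two sides. Optimizing the weights after every choice leads to \emph{weighted kernel herding} (WKH) and \emph{sequential Bayesian quadrature} (SBQ) \citep{bach,huszar}. In practice the points come from a finite set of $N$ candidates, and every step scans the whole set. When $N$ is large, the candidates have to be spread over several machines.

\citet{khanna} proved that WKH and SBQ converge geometrically, under a conditioning assumption, when the target is \emph{realizable} by $r$ atoms. They also proposed a distributed algorithm: split the candidates at random, run WKH on each part, and merge the results. Their guarantee for it covers only $r=1$. They suspected that this restriction came from their proof, and left distributed convergence rates for general atomic targets as an open problem.

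The restriction turns out to be real. An atom can look useless until another atom, stored elsewhere, has been selected, so the machines must interact. Synchronizing after every step reproduces the sequential algorithm, but costs one round per point. The question is how many rounds are needed to keep the sequential guarantees.

We answer it up to constant factors. In our algorithm, one machine runs WKH or SBQ on the candidates that it holds. From time to time the other machines audit its steps and send it the candidates that it would have preferred. Each atom of an optimal solution can be reported only once, so in a typical one of $T$ rounds the reported atoms carry a fraction $1/T$ of the total weight. If so little weight accounts for the remaining error, these atoms are strongly correlated with the residual, and receiving them gains $T^2$ times as much as an ordinary greedy step guarantees. Hence $T$ rounds can do the work of $T^3$ steps.

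\subsection{Contributions}
\begin{itemize}
\item \emph{A cube-root law.} With $n$ points and $T$ rounds, the squared MMD is within $O(1/n+1/T^3)$ of that of the best mixture of candidates (Theorem~\ref{thm:main}). There are no logarithmic factors, and the data are never reshuffled. The same rate holds for Frank--Wolfe with any smooth convex objective (Theorem~\ref{thm:fw}).

\item \emph{Geometric rates for every number of atoms.} If the kernel matrices have eigenvalues in $[m,M]$, relative error $\epsilon$ for an $r$-atom target is reached with the sequential number of points and $O(T^\star)$ rounds (Theorem~\ref{thm:geo}), where
\begin{equation}\label{eq:Tstar}
T^\star=\min\Big\{\,r,\ \ (r\ell^2/m)^{1/3},\ \ \ell\sqrt{M/m}\,\Big\},\qquad \ell=\log(1/\epsilon).
\end{equation}

\item \emph{The value of random splitting.} For arbitrary splits, a second algorithm loses only a factor $\min\{T,\log N/\log K\}$ in the error, where $K$ is its communication cost (Theorem~\ref{thm:arb}).

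\item \emph{Matching lower bounds.} The rate $T^{-3}$, all three terms of \eqref{eq:Tstar}, and the factor for arbitrary splits are optimal. The lower bounds allow randomization, unlimited computation and arbitrary encodings (Theorem~\ref{thm:lower}).
\end{itemize}

\subsection{Notation}
The candidate set is $\cX$, with $|\cX|=N$, and sets of chosen points are written in sans serif. We write $[D]=\{1,\dots,D\}$ and $a_+=\max(a,0)$. Logarithms are natural. The letters $c$ and $C$ denote positive universal constants.

\section{Background}\label{sec:background}

\paragraph{Maximum Mean Discrepancy.}
Let $k$ be a kernel with feature map $\phi$, standardized so that $k(x,x)=1$. Norms and inner products are those of its reproducing kernel Hilbert space, and $u(x)=\langle u,\phi(x)\rangle$. The mean embedding $\mu=\int\phi\,d\pi$ satisfies $\|\mu\|\le1$. For $\sfS\subset\cX$, let $V(\sfS)$ be the span of $\phi(\sfS)$ and let $\Pi_\sfS$ be the orthogonal projection onto it. The \emph{residual} is $u_\sfS=\mu-\Pi_\sfS\mu$. With optimal weights, the squared MMD of $\sfS$ is
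\[
g(\sfS)=\min_w\Big\|\mu-\sum_{x\in\sfS}w_x\phi(x)\Big\|^2=\|u_\sfS\|^2 .
\]

\paragraph{WKH and SBQ.}
Put $P_\sfS(x)=\|\phi(x)-\Pi_\sfS\phi(x)\|\le1$. The \emph{gain} of $x$ is
\[
g(\sfS)-g(\sfS\cup\{x\})=u_\sfS(x)^2/P_\sfS(x)^2,
\]
with $0/0=0$. WKH ranks candidates by the score $|u_\sfS(x)|$, and SBQ uses the gain as the score. A step adds the available candidate of highest rank. Ties are broken by a fixed public order. We always make available a \emph{null choice}, which has score zero, wins ties, and adds nothing. For both rules,
\begin{equation}\label{eq:greedy}
\text{if $y$ does not outrank the choice, and the step has gain $\delta$, then } |u_\sfS(y)|\le\sqrt\delta .
\end{equation}

\paragraph{Distributed protocols.}
The candidates are partitioned into $\cX_1,\dots,\cX_s$, with $s\ge2$. The partition is \emph{random} if each candidate goes to an independent, uniformly chosen machine. Every machine knows $k$, $\mu$ and its own candidates. Machine 1 is the \emph{server} and the others are \emph{workers}. In a \emph{round}, the server broadcasts a message and then every worker replies. After $T$ rounds the server outputs a set $\sfS\subset\cX$.

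A message is a string of candidates and bits, followed by an end mark. The \emph{cost} is the total number of symbols in the messages and the output, with a broadcast counted once. The algorithm of \citet{khanna} is a one-round protocol.

\section{Related Works}

Sequential greedy selection is well studied. The bound $g=O(1/n)$ is classical; see \citet{barron} and, for finite candidate sets, \citet{pronzato}. Faster rates for smooth kernels follow from entropy numbers \citep{li,karvonen}. These analyses assume that all candidates are available at every step.

The distributed Frank--Wolfe algorithm of \citet{bellet} reaches error $\epsilon$ by exchanging $O(1/\epsilon)$ atoms in $O(1/\epsilon)$ rounds. We keep that traffic per machine and reduce the rounds to $O(\epsilon^{-1/3})$. Multi-round greedy algorithms on random partitions were developed for submodular maximization by \citet{barbosa} and for column subset selection by \citet{altschuler}. Their numbers of rounds are polynomial in $1/\epsilon$, so they do not give geometric rates.

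The design of our algorithms is borrowed. Solving a problem on a sample and then collecting the violators is due to \citet{clarkson}, and \citet{kumar} use the idea for greedy algorithms. Our bound on the number of reports is the deferred-decision argument of \citet{karger}. Section~\ref{sec:arb} uses Clarkson's reweighting with a large multiplier, as in \citet{assadi}. What is new here is the analysis of the number of rounds, which is free of the dimension.

The exponent $1/3$ has a precedent in another model. Solving an $\ell_2$--$\ell_1$ matrix game deterministically to accuracy $\delta$ takes $\delta^{-2/3}$ matrix--vector products, up to polylogarithmic factors \citep{kornowski,karmarkar}. Minimizing MMD over mixtures is such a game, with $\delta=\sqrt\epsilon$. This yields $\epsilon^{-1/3}\operatorname{polylog}(N/\epsilon)$ rounds if machines can exchange dense feature vectors. Our algorithm uses only kernel evaluations, removes the logarithms, and extends to geometric rates and general convex objectives.

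Lower bounds for matrix--vector products do not apply to our protocols, which may send far more in one round. We instead combine the tridiagonal quadratic of \citet{nesterov}, used for distributed optimization by \citet{arjevani}, with the pointer-chasing argument of \citet{nisan}. Communication lower bounds under random partitions were developed by \citet{chakrabarti}.

\section{Convergence Results}

We first show why a new algorithm is needed. The \emph{cosine kernel} is the inner product of unit vectors. All proofs are in the appendix.

\begin{proposition}\label{prop:oneshot}
For the cosine kernel and every $N\ge3$, there are $N$ candidates whose kernel matrix has eigenvalues in $[1/4,2]$, and a target supported on two of them, with the following property. Split the candidates at random, and let each machine run at most $N/(2s)$ steps of WKH or SBQ on its own part. With probability at least $1-1/s-o(1)$ as $N\to\infty$, the union $\sfS$ of all selected points has $g(\sfS)\ge\|\mu\|^2/3$.
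\end{proposition}

Algorithm~\ref{alg:audit} adds the missing interaction. It never undoes a step, and it returns at most $n=bT$ points. The work of each worker is that of one sequential run restricted to its own candidates.

\begin{algorithm}[ht]
\caption{Audited herding with $T$ rounds of $b$ steps}\label{alg:audit}
\begin{algorithmic}[1]
\STATE $\sfS_0=\emptyset$, and the server's working set is $\sfW=\cX_1$.
\FOR{$t=1,\dots,T$}
\STATE The server extends $\sfS_{t-1}$ to $\sfS_t$ by $b$ steps of WKH or SBQ, choosing only from $\sfW$. It broadcasts its choices in order.
\STATE Each worker replays these steps. It reports each of its candidates outside $\sfW$ that outranks the server's choice in at least one step.
\STATE The set $\sfR_t$ of reported candidates is added to $\sfW$.
\ENDFOR
\STATE Return $\sfS_T$ with its optimal weights.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Approximation Guarantee]\label{thm:main}
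Let $n=bT$. For every partition, every $A\ge1$ and every $w\in\mathbb R^{\cX}$ with $\|w\|_1\le A$, Algorithm~\ref{alg:audit} satisfies
\[
g(\sfS_T)\le\Big\|\mu-\sum_x w_x\phi(x)\Big\|^2+CA^2\Big(\frac1n+\frac1{T^3}\Big).
\]
If the partition is random, the total number of reported candidates has mean at most $(s-1)n$, and is less than $2sn$ with probability at least $1-e^{-n/4}$.
\end{theorem}

\noindent\emph{Proof Outline.} Suppose that $w$ is a probability vector that represents $\mu$, and that rounds $t$ and $t+1$ together gain $\Delta_t$. The audit forces the remaining error to be at most a constant times $\sqrt{\Delta_t}\,(b^{-1/2}+w(\sfR_t))$. The sets $\sfR_t$ are disjoint, so their weights sum to at most one. Summing the resulting lower bounds on $\Delta_t$ gives the rate.

\medskip
In particular, if $\pi$ is supported on $\cX$ and $b=T^2$, then $n^{1/3}$ rounds give $g=O(1/n)$. No $n$-point rule does better in general, as the uniform measure on $2n$ orthonormal features shows.

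\subsection{Realizability}

We now compare the algorithm with an arbitrary set $\sfY\subset\cX$ of $r$ points, for example the best one. The target is realizable by $\sfY$ if $g(\sfY)=0$. We use the conditioning assumption of \citet{khanna} in its kernel-matrix form.

\begin{assumption}[Conditioning]\label{ass:cond}
The kernel matrix of $\sfY\cup\sfS_T$ has smallest eigenvalue at least $m>0$. The kernel matrix of $\sfY$ has largest eigenvalue at most $M$.
\end{assumption}

\begin{theorem}\label{thm:geo}
Suppose that Assumption~\ref{ass:cond} holds. Let $0<\epsilon\le1/e$, and define $\ell$ and $T^\star$ by \eqref{eq:Tstar}. If $T\ge CT^\star$ and $bT\ge Cr\ell/m$, then Algorithm~\ref{alg:audit} satisfies
\[
g(\sfS_T)\le(1-\epsilon)\,g(\sfY)+\epsilon\|\mu\|^2 .
\]
\end{theorem}

This is the conclusion that \citet{khanna} prove for a single machine. For realizable targets it is geometric convergence, now for every $r$. The communication bound of Theorem~\ref{thm:main} still applies.

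For smooth kernels $m$ can be very small. Atomic targets then have a guarantee that needs no conditioning.

\begin{theorem}\label{thm:det}
Let $\pi$ be supported on $r$ candidates, let $T>r$, and put $n'=b(T-r)$. With the WKH rule, Algorithm~\ref{alg:audit} satisfies
\[
g(\sfS_T)\le\frac1{n'}\max_{x_1,\dots,x_{n'}\in\cX}\det\big(k(x_i,x_j)\big)^{1/n'} .
\]
\end{theorem}

The right side is at most $5e_{n'}^2$, where $e_{n'}$ is the dyadic entropy number of the absolutely convex hull of $\phi(\cX)$ \citep[Lemma 1]{karvonen}. Thus $2r$ rounds recover the entropy-based rate of sequential WKH with twice as many points.

\subsection{Convex Weights and Other Objectives}

Let $F$ be a differentiable convex function, known to all machines, with minimum $F^\star$ on the convex hull of $\phi(\cX)$. Fix a common starting point $z_0\in\phi(\cX)$. Let $\Gamma$ satisfy $F(z_0)-F^\star\le\Gamma$ and
\[
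F(z+\gamma(z'-z))\le F(z)+\gamma\langle\nabla F(z),z'-z\rangle+\Gamma\gamma^2/2
\]
for all $z,z'$ in the hull and all $\gamma\in[0,1]$.

Run Algorithm~\ref{alg:audit} with Frank--Wolfe steps. The score of $x$ at the iterate $z$ is $\langle\nabla F(z),z-\phi(x)\rangle$, a step is an exact line search, and its gain is the decrease of $F$. We add one operation at the end of round $t$. Let $z_t^\circ$ be the iterate just before the step of least gain in that round. The server makes a line search from $z_t^\circ$ toward the point of $\sfR_t$ with the best score at $z_t^\circ$, if there is one. It keeps the better of the result and its current iterate, calls this $z_t$, and announces the decision in its next broadcast.

\begin{theorem}\label{thm:fw}
This algorithm satisfies $F(z_T)-F^\star\le C\Gamma(1/n+1/T^3)$, with the communication bound of Theorem~\ref{thm:main}.
\end{theorem}

Taking $F(z)=\|\mu-z\|^2$ gives herding with nonnegative weights that sum to one.

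\section{Arbitrary Partitions}\label{sec:arb}

If the partition is not random, the workers may have too many candidates to report. Algorithm~\ref{alg:rew} caps the messages. It uses priorities to ensure that no candidate stays correlated with the residual for many rounds.

\begin{algorithm}[ht]
\caption{Reweighted herding with $T$ rounds and $b\ge\max(2,T^{10})$}\label{alg:rew}
\begin{algorithmic}[1]
\STATE $\sfS_0=\emptyset$, and every candidate has priority $1$.
\FOR{$t=1,\dots,T$}
\STATE The server broadcasts the new points of $\sfS_{t-1}$. Let $u$ be the residual of $\sfS_{t-1}$.
\STATE Call $x$ \emph{active} if $|u(x)|>T^{-3/2}\|u\|$. Multiply the priority of each active candidate by $b^{1/10}$.
\STATE Each machine selects points by $b$ steps of WKH or SBQ on its own part, starting from $\sfS_{t-1}$.
\STATE Each machine selects at most $b$ further points by applying Lemma~\ref{lem:flat} to its normalized priorities.
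\STATE All selected points are sent to the server and added to $\sfS_{t-1}$ to form $\sfS_t$.
\ENDFOR
\STATE Return $\sfS_T$ with its optimal weights.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:arb}
Let $B=\min\{T,\,1+10\log(eN)/\log b\}$. For every partition and every $w\in\mathbb R^\cX$, Algorithm~\ref{alg:rew} has cost $O(sbT)$ and satisfies
\[
\sqrt{g(\sfS_T)}\le\Big\|\mu-\sum_xw_x\phi(x)\Big\|+5\|w\|_1\sqrt{B/T^3}.
\]
\end{theorem}

\noindent\emph{Proof Outline.} Each candidate is active in at most $B$ rounds. The subspaces added in different rounds are orthogonal, so Bessel's inequality bounds its total contribution by a multiple of $\sqrt B$.

\section{Lower Bounds}

\begin{theorem}\label{thm:lower}
Let $T\ge1$ and $s,N\ge2$. In each case below there is a distribution over instances for the cosine kernel, with at most $N$ candidates and with $\pi$ supported on the candidates, that has the following property. With probability at least $3/4$, any given $T$-round protocol either has cost greater than $K$ or outputs a set $\sfS$ with the stated error.
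\begin{enumerate}
\item[(a)] If the partition is random and $K\le cN/(T^7\log N)$, the error is $g(\sfS)\ge c/T^3$.

\item[(b)] Let $m\le1/16$, $M\ge2$, $0<\epsilon\le1/e$, $T\le cT^\star$ and $s\ge8r^2$. If the partition is random, $N\ge N_0(r,s)$ and $K\le c'(r,s)N/\log N$, the error is $g(\sfS)>\epsilon\|\mu\|^2$. Here $\pi$ has at most $r$ atoms, and the kernel matrix of all of $\cX$ has eigenvalues in $[m,M]$.

\item[(c)] If the partition is chosen as part of the instance, $K\ge2T$ and $N\ge K^C$, the error is
\[
g(\sfS)\ge c\,\min\{T,\log N/\log K\}/T^3 .
\]
\end{enumerate}
\end{theorem}

\noindent\emph{Proof Outline.} The candidates encode the edges of many disjoint paths with random vertex labels. The target is a telescoping sum along one path, and approximating it well requires that path's last element. A protocol with short messages advances along the path by only a constant number of edges per round, on average.

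\medskip
Part (a) matches Theorems~\ref{thm:main} and~\ref{thm:fw}, and part (b) matches Theorem~\ref{thm:geo}. Part (c) matches Theorem~\ref{thm:arb} once $K\ge(sT)^C$, since we may then take $b$ to be a fixed power of $K$. In particular, if communication may not grow with $N$, error $\epsilon$ takes $\Theta(\epsilon^{-1/3})$ rounds for random partitions and $\Theta(\epsilon^{-1/2})$ rounds for arbitrary ones.

\section{Conclusion}

WKH and SBQ can be distributed while keeping both their general rate and their geometric rate for atomic targets. One round is not enough, and we have determined how many are, up to constants. The lower bounds use the cosine kernel in high dimension, so fewer rounds may suffice for smooth kernels in low dimension. Theorem~\ref{thm:lower}(b) assumes many machines, and the exact dependence of the geometric rate on a small $s$ remains open. We have not optimized constants or run experiments.

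\appendix
\section{Appendix}

We use two elementary inequalities throughout. Every residual $u$ has $\langle u,\mu\rangle=\|u\|^2$, so for every $h$,
\begin{equation}\label{eq:low}
\langle u,h\rangle\ge\|u\|^2-\|u\|\,\|\mu-h\|\ge\tfrac12\big(\|u\|^2-\|\mu-h\|^2\big).
\end{equation}
For positive numbers $\eta_1,\dots,\eta_J$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\sum_t\eta_t^{-2}\ge J^3\Big(\sum_t\eta_t\Big)^{-2}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

The sets $\sfR_t$ are disjoint. Moreover, no candidate outside $\sfR_t$ outranks the server's choice in any step of round $t$. For candidates in $\sfW$ this holds by the choice itself, and any other candidate that did so would have been reported.

\begin{lemma}\label{lem:window}
Let $J\ge2$ and $0\le t_0\le T-J$. Let $h=h^\circ+\sum_xw_x\phi(x)$ with $h^\circ\in V(\sfS_{t_0})$, and put
\[
a_t=\big(g(\sfS_t)-\|\mu-h\|^2\big)_+,\qquad h_t=\sum_{x\in\sfR_t}w_x\phi(x),\qquad H=\sum_{t=t_0+1}^{t_0+J}\|h_t\| .
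\]
Then
\[
a_{t_0+J}^2\le128\,a_{t_0}\Big(\frac{\|w\|_1^2}{bJ}+\frac{H^2}{J^3}\Big).
\]
\end{lemma}

\begin{proof}
We may assume that $a=a_{t_0+J}>0$. Let $u_t$ be the residual just before the step of least gain in round $t$. Fix $t$ with $t_0<t<t_0+J$, and put $\Delta_t=g(\sfS_{t-1})-g(\sfS_{t+1})$.

The least gain in each of rounds $t$ and $t+1$ is at most $\Delta_t/b$. Since $\sfR_t\cap\sfR_{t+1}=\emptyset$, property \eqref{eq:greedy} gives
\[
|u_t(x)|\le\sqrt{\Delta_t/b}\quad(x\notin\sfR_t),\qquad |u_{t+1}(x)|\le\sqrt{\Delta_t/b}\quad(x\in\sfR_t).
\]
The projections are nested, so $\|u_t-u_{t+1}\|^2=\|u_t\|^2-\|u_{t+1}\|^2\le\Delta_t$. Also $u_t\perp h^\circ$. Together with \eqref{eq:low}, these facts give
\[
\frac a2\le\langle u_t,h\rangle=\sum_{x\notin\sfR_t}w_xu_t(x)+\sum_{x\in\sfR_t}w_xu_{t+1}(x)+\langle u_t-u_{t+1},h_t\rangle\le\sqrt{\Delta_t}\,\eta_t,
\]
where $\eta_t=\|w\|_1/\sqrt b+\|h_t\|$.

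Now sum $\Delta_t\ge a^2/(4\eta_t^2)$ over the $J-1$ values of $t$. Each round is counted at most twice, so $\sum_t\Delta_t\le2a_{t_0}$. By \eqref{eq:jensen},
\[
a^2\le\frac{8a_{t_0}(\sum_t\eta_t)^2}{(J-1)^3}\le16a_{t_0}\Big(\frac{\|w\|_1^2}{b(J-1)}+\frac{H^2}{(J-1)^3}\Big).
\]
The lemma follows from $J-1\ge J/2$.
\end{proof}

\paragraph{The error bound.}
Take $h^\circ=0$. Disjointness of the $\sfR_t$ gives $H\le A$. Put $\rho(J)=A^2(1/(bJ)+1/J^3)$. For $2\le J\le T/2$, Lemma~\ref{lem:window} with $t_0=J$ gives
\begin{equation}\label{eq:double}
a_{2J}^2\le2^7a_J\,\rho(J).
\end{equation}
We claim that $a_J\le2^{13}\rho(J)$ for every power of two $J\le T$. This holds for $J=1,2$, because $a_0\le1\le A^2$. If it holds for some $J\ge2$, then \eqref{eq:double} and $\rho(J)\le8\rho(2J)$ give $a_{2J}\le2^{10}\rho(J)\le2^{13}\rho(2J)$. Taking the largest power of two not exceeding $T$ yields $a_T\le2^{16}\rho(T)$.

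\paragraph{The communication bound.}
Give each candidate a coin, which shows heads if the candidate lies in $\cX_1$. We simulate the algorithm while uncovering coins only when they are needed. In a step of round $t$, go through all candidates in decreasing order of rank, uncovering the coin of each one that is met for the first time. Stop at the first candidate that shows heads or was reported before round $t$, or at the null choice. This is the server's choice, and the candidates passed over during round $t$ form $\sfR_t$.

The next coin to be uncovered is determined by those already uncovered. The outcomes are therefore independent, each showing heads with probability $1/s$. Every head ends a step, and there are $n$ steps. The number of reports is thus at most the number of tails before the $n$th head in an infinite sequence of such coins. This number has mean $(s-1)n$. If it is at least $2sn$, then the first $2sn$ coins contain fewer than $n$ heads. By Chernoff's inequality, this has probability at most $e^{-n/4}$. \qed

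\subsection{Proofs of Theorems~\ref{thm:geo} and~\ref{thm:det}}

\begin{proof}[Proof of Theorem~\ref{thm:geo}]
Let $\sfS\subset\sfS_T$ have excess error $a=g(\sfS)-g(\sfY)>0$. We first construct
\begin{equation}\label{eq:comp}
h=h^\circ+\sum_{y\in\sfY}w_y\phi(y)\quad\text{with}\quad h^\circ\in V(\sfS),\quad\|\mu-h\|^2=g(\sfY),\quad\|w\|_2^2\le a/m .
\end{equation}
The vector $d=\Pi_{\sfS\cup\sfY}\mu-\Pi_\sfS\mu$ has $\|d\|^2=g(\sfS)-g(\sfS\cup\sfY)\ge a$. Choose $\theta\in(0,1]$ with $(2\theta-\theta^2)\|d\|^2=a$, and set $h=\Pi_\sfS\mu+\theta d$. Then $\|\mu-h\|^2=g(\sfS)-a$ and $\|\theta d\|^2\le a$. By Assumption~\ref{ass:cond}, the coefficients of $\theta d$ in $\phi(\sfS\cup\sfY)$ have squared norm at most $a/m$. Taking $w$ to be their restriction to $\sfY$ proves \eqref{eq:comp}.

\emph{Case $T^\star=r$.} Here $T\ge2r$, so at least $T/2$ rounds have $\sfR_t\cap\sfY=\emptyset$. Consider a step in such a round, with residual $u$, excess error $a>0$ and gain $\delta$. By \eqref{eq:greedy}, \eqref{eq:low} and \eqref{eq:comp},
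\[
a/2\le\langle u,h\rangle\le\|w\|_1\sqrt\delta\le\sqrt{ra\delta/m}.
\]
Hence $\delta\ge ma/(4r)$. Over the whole run, the excess error is multiplied by at most $\exp(-mbT/(8r))\le\epsilon$.

\emph{Case $T^\star<r$.} Here $T^\star\ge\ell$. Indeed $m\le1\le M$, so the third term of \eqref{eq:Tstar} is at least $\ell$. If the second term is less than $r$, then $\ell<r$, and that term is also at least $\ell$.

Divide the run into $p=\lceil\ell\rceil$ windows of $J=\lfloor T/p\rfloor$ rounds, ignoring any rounds left over. For $C\ge4$ we have $J\ge2$ and $J\ge T/(4\ell)$. Let $r_i$ points of $\sfY$ be reported in window $i$, so that $\sum_ir_i\le r$. We may assume that the excess error stays positive. Apply Lemma~\ref{lem:window} to window $i$, with \eqref{eq:comp} constructed at its start. The Cauchy--Schwarz inequality gives
\[
\|w\|_1^2\le r\|w\|_2^2,\qquad H^2\le r_i\|w\|_2^2,\qquad H^2\le J\sum_t\|h_t\|^2\le MJ\|w\|_2^2 .
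\]
So window $i$ multiplies the square of the excess error by at most
\[
\kappa_i=\frac{128}m\Big(\frac r{bJ}+\frac{\min(r_i,MJ)}{J^3}\Big).
\]
For $C$ large enough,
\[
\frac1p\sum_i\kappa_i\le128\Big(\frac{4r\ell}{mbT}+\min\Big\{\frac{64r\ell^2}{mT^3},\frac{16M\ell^2}{mT^2}\Big\}\Big)\le128\Big(\frac4C+\frac{64}{C^2}\Big)\le e^{-2}.
\]
The arithmetic--geometric mean inequality gives $\prod_i\kappa_i\le e^{-2p}\le\epsilon^2$.

In both cases $g(\sfS_T)-g(\sfY)\le\epsilon(\|\mu\|^2-g(\sfY))$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Assume that $g(\sfS_T)>0$. At least $n'$ steps belong to rounds in which no atom of $\pi$ is reported. If such a step starts from $\sfS$ and chooses $x$, then
\[
|u_\sfS(x)|\ge\int u_\sfS\,d\pi=g(\sfS).
\]
Its gain is at least $g(\sfS)^2/P_\sfS(x)^2$, so it increases $1/g$ by at least $P_\sfS(x)^{-2}$. Let $P_1,\dots,P_{n'}$ be the values of $P_\sfS(x)$ in $n'$ such steps. Then
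\[
1/g(\sfS_T)\ge\sum_iP_i^{-2}\ge n'\Big(\prod_iP_i^2\Big)^{-1/n'} .
\]
Deleting all other selected points can only increase the distances $P_i$. After this deletion, $\prod_iP_i^2$ is the kernel determinant of the $n'$ remaining points.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fw}}

Consider a line search toward a point of score $\alpha\ge0$, and let $\delta$ be its gain. If $\alpha\le\Gamma$, then $\delta\ge\alpha^2/(2\Gamma)$. Otherwise $\delta\ge\alpha/2$. Since $\delta\le F(z_0)-F^\star\le\Gamma$, in both cases $\alpha\le2\sqrt{\Gamma\delta}$.

Put $a_t=F(z_t)-F^\star$ and $\Delta_t=a_{t-1}-a_t$. At $z_t^\circ$, candidates outside $\sfR_t$ have score at most $2\sqrt{\Gamma\Delta_t/b}$. The extra line search has gain at most $\Delta_t$, so candidates in $\sfR_t$ have score at most $2\sqrt{\Gamma\Delta_t}$. Let the probability vector $w$ represent a minimizer. By convexity, $F(z_t^\circ)-F^\star$ is at most the $w$-average of the scores. Therefore
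\[
a_t\le2\sqrt{\Gamma\Delta_t}\,\big(b^{-1/2}+w(\sfR_t)\big).
\]
Summing the resulting lower bounds on $\Delta_t$ over $J<t\le2J$ and using \eqref{eq:jensen}, we obtain
\[
a_{2J}^2\le8\Gamma a_J\big(1/(bJ)+1/J^3\big).
\]
This implies \eqref{eq:double} with $A^2=\Gamma$. Since $a_0\le\Gamma$, the same induction applies. The extra line search involves only candidates whose coins are already uncovered, so the communication argument is unchanged. \qed

\subsection{Proof of Theorem~\ref{thm:arb}}

Let $\lambda=b^{1/10}$, and let $Z_t$ be the total priority on one machine after round $t$. Then $Z_1\le\lambda N$. In a round $t\ge2$, the residual is orthogonal to the points chosen by Lemma~\ref{lem:flat} in round $t-1$. By that lemma and Markov's inequality, the active candidates have total priority at most $T^3b^{-1/2}Z_{t-1}$ before the update. Hence
\[
Z_t\le(1+T^3b^{-2/5})Z_{t-1}\le(1+1/T)Z_{t-1}.
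\]
No priority exceeds $e\lambda N$, so every candidate is active in at most $B$ rounds.

Let $Q_t=\Pi_{\sfS_t}-\Pi_{\sfS_{t-1}}$ and $\Delta_t=g(\sfS_{t-1})-g(\sfS_t)$, and let $u$ be the residual of $\sfS_{t-1}$. Fix $x$, and consider the local run in round $t$ on the machine that holds $x$. Its total gain is at most $\Delta_t$. Let $u'$ be its residual just before its step of least gain. Then $|u'(x)|\le\sqrt{\Delta_t/b}$. Also $u-u'$ lies in the range of $Q_t$ and has norm at most $\sqrt{\Delta_t}$. Thus
\[
|u(x)|\le\sqrt{\Delta_t}\,\big(b^{-1/2}+\|Q_t\phi(x)\|\big).
\]
Let $\eta_t$ be the sum of $|w_x|(b^{-1/2}+\|Q_t\phi(x)\|)$ over the candidates that are active in round $t$. Since $\sum_t\|Q_t\phi(x)\|^2\le1$ and $B\le b$,
\[
\sum_t\eta_t\le\|w\|_1\big(Bb^{-1/2}+\sqrt B\big)\le2\|w\|_1\sqrt B .
\]

Put $\sigma=\|\mu-\sum_xw_x\phi(x)\|+\|w\|_1T^{-3/2}$. Separating active from inactive candidates gives
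\[
\|u\|^2=\langle u,\mu\rangle\le\sigma\|u\|+\sqrt{\Delta_t}\,\eta_t .
\]
With $a_t=g(\sfS_t)-\sigma^2$, it follows that $a_{t-1}\le2\sqrt{\Delta_t}\,\eta_t$. If $a_T>0$, then for every $t$,
\[
\frac1{a_t}-\frac1{a_{t-1}}\ge\frac{\Delta_t}{a_{t-1}^2}\ge\frac1{4\eta_t^2}.
\]
Summing and using \eqref{eq:jensen} gives $a_T\le16\|w\|_1^2B/T^3$, which also holds if $a_T\le0$. Hence $\sqrt{g(\sfS_T)}\le\sigma+4\|w\|_1\sqrt{B/T^3}$. The claim follows because $B\ge1$. \qed

\subsection{Proofs of Proposition~\ref{prop:oneshot} and Theorem~\ref{thm:lower}}

\begin{proof}[Proof of Proposition~\ref{prop:oneshot}]
Let $e_0,\dots,e_{N-1}$ be orthonormal. The candidates are
\[
y_1=(e_0-e_1)/\sqrt2,\qquad y_2=e_1,\qquad x_i=\eta e_0+\sqrt{1-\eta^2}\,e_i\quad(2\le i<N).
\]
Give $y_1$ and $y_2$ masses in the ratio $\sqrt2:1$, so that $\mu$ is a positive multiple of $e_0$. As $\eta\to0$, the eigenvalues tend to $1$ and $1\pm1/\sqrt2$. Take $\eta>0$ sufficiently small.

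With probability $1-1/s-o(1)$, the machine that holds $y_2$ does not hold $y_1$ and holds at least $N/(2s)$ of the $x_i$. Throughout its run, $y_2$ has score zero and every unselected $x_i$ has positive score. So $y_2$ is never selected. The vector $e_0+e_1-\eta(1-\eta^2)^{-1/2}\sum_{i\ge2}e_i$ is orthogonal to all other candidates and has squared norm at most $3$. Projecting $\mu$ onto it gives $g(\sfS)\ge\|\mu\|^2/3$.
\end{proof}

We turn to Theorem~\ref{thm:lower}, and may assume that $K\ge1$.

\paragraph{The hidden path.}
Put $R=2T+1$ and $L=36R\le108T$. Let $\sigma_1,\dots,\sigma_L$ be independent uniform permutations of $[D]$. The \emph{true path} is given by $v_0=1$ and $v_j=\sigma_j(v_{j-1})$. Take orthonormal vectors $e_{j,v}$ for $0\le j\le L$ and $v\in[D]$. For $q\in(0,1)$ and $\beta=\sqrt{1-q^2}$, define the \emph{links}
\[
\xi_{0,v}=\beta e_{0,v}-qe_{1,\sigma_1(v)},\qquad
\xi_{j,v}=e_{j,v}-qe_{j+1,\sigma_{j+1}(v)}\quad(0<j<L),\qquad
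\xi_{L,v}=e_{L,v}.
\]
Their squared norms lie in $[1,2]$, and distinct links whose layers $j$ have the same parity are orthogonal. Along the true path they telescope:
\begin{equation}\label{eq:tele}
\sum_{j=0}^Lq^j\xi_{j,v_j}=\beta e_{0,1}.
\end{equation}
The vector
\[
u^\star=e_{0,1}+\beta\sum_{j=1}^Lq^{-j}e_{j,v_j}
\]
is orthogonal to every link except $\xi_{L,v_L}$, and $\|u^\star\|^2=q^{-2L}$.

In all three constructions, $\mu$ will be a deterministic multiple of $e_{0,1}$. Each candidate will be a combination of links, at most one of them from layer $L$, and of vectors orthogonal to all the $e_{j,v}$. Projecting $\mu$ onto $u^\star$ shows that
\begin{equation}\label{eq:floor}
g(\sfS)\ge q^{2L}\|\mu\|^2\quad\text{unless some point of $\sfS$ involves $\xi_{L,v_L}$.}
\end{equation}

\paragraph{Reduction to two parties.}
We will divide the machines between two parties, Alice and Bob. Fix the random coins of the protocol. Its broadcasts, replies and output then form $R$ exchanges between the parties. Stop the simulation when either party attempts to send more than $K$ symbols. This does not affect runs of cost at most $K$.

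In each construction the candidates come from a public set of size $U$, with $U+4\le D^{4L}$. There are thus at most $(U+4)^{2K}\le e^\kappa$ transcripts, where $\kappa=8KL\log D$. The output determines the list of labels $v$ for which it involves $\xi_{L,v}$, and this list has at most $K\le\kappa$ entries. The size condition of Lemma~\ref{lem:pointer} therefore holds if
\begin{equation}\label{eq:size}
D\ge9C_0L^6K\log D .
\end{equation}

\paragraph{Parts (a) and (c).}
Let $q=1-1/L$, so that $\beta^2\ge1/L$ and $q^{2L}\ge1/16$. For an integer $1\le B\le T$, divide the layers $0,\dots,L$ into at most $4L/B$ blocks, each consisting of at most $B$ layers of one parity. For every block $I$ and every choice of labels $(v'_j)_{j\in I}$, include as a candidate the normalization of
\[
\sum_{j\in I}q^j\xi_{j,v'_j}.
\]
The norm $\nu_I\le\sqrt{2B}$ of this vector does not depend on the labels or on the permutations. There are at most $(L+1)D^B$ candidates, and $U\le(L+1)D^{2B}$.

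For each block, let $\pi$ put mass proportional to $\nu_I$ on the candidate with the true labels. By \eqref{eq:tele}, $\mu=\beta e_{0,1}/\sum_I\nu_I$. Hence $\|\mu\|^2\ge B/(32L^3)$, and the lower bound in \eqref{eq:floor} is at least $B/(512L^3)$.

For (a), take $B=1$ and $D=\lfloor N/(L+1)\rfloor$. The bound on $K$ implies \eqref{eq:size}. The candidates are the normalized links. Give the first $\lceil s/2\rceil$ machines to Alice. Each link then goes to Alice independently, with probability in $[1/2,2/3]$. The choice of a machine within each party can be drawn in advance for each index $(j,v)$ and fixed together with the coins. Lemma~\ref{lem:pointer} and \eqref{eq:floor} prove (a).

For (c), put the candidates of the even blocks on machine 1, which belongs to Alice. Put those of the odd blocks on machine 2, and give all machines except the first to Bob. Since $K\ge2T$, condition \eqref{eq:size} holds with $D=K^{C_1}$ for a universal integer $C_1$. Suppose that $N\ge D^2$, and take
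\[
B=\min\{T,\lfloor\log N/\log D\rfloor-1\}\ge\min\{T,\log N/(3C_1\log K)\}.
\]
There are at most $D^{B+1}\le N$ candidates. Lemma~\ref{lem:pointer}, with ownership by parity, and \eqref{eq:floor} prove (c).

\paragraph{Part (b).}
Choose $c$ so that $L\le T^\star/16$, and set
\[
1-q=\min\{1/2,\ \ell/(4L)\},\qquad p=\lceil4m/(1-q)^2\rceil .
\]
Then $q^{2L}\ge4^{-2L(1-q)}\ge2^{-\ell}>\epsilon$. Since $m\le1/16$, either $p=1$ or $p\le128mL^2/\ell^2$. In both cases $L\le T^\star/16$ gives
\[
p(L+1)\le r,\qquad 2p\le M .
\]

Take further orthonormal vectors $f_{j,v,i}$ for $i\in[p]$, and let $\bar f_{j,v}$ be their average over $i$. For each link include the $p$ unit vectors
\[
\sqrt{\frac{p+1}{2p}}\,\frac{\xi_{j,v}}{\|\xi_{j,v}\|}+\frac{f_{j,v,i}-\bar f_{j,v}}{\sqrt2},\qquad i\in[p].
\]
Let $D=\lfloor N/(p(L+1))\rfloor$. Here $U\le p(L+1)D^2$. The average of these $p$ vectors is a positive multiple of the link. By \eqref{eq:tele}, a probability measure on the $p(L+1)\le r$ candidates of the true path has a deterministic multiple of $e_{0,1}$ as its embedding.

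We next check the eigenvalues. Links on different paths are orthogonal. On one path, their Gram matrix is tridiagonal, with diagonal $(1,1+q^2,\dots,1+q^2,1)$ and off-diagonal entries $-q$. By Gershgorin's theorem its eigenvalues are at least $(1-q)^2$. The Gram matrix $G$ of the normalized links therefore has eigenvalues at least $(1-q)^2/2$. They are at most $2$, because the normalized links form two orthonormal systems. The kernel matrix of the candidates is
\[
\frac{p+1}{2p}\,G\otimes\mathbf1\mathbf1^\top+\frac12\,I\otimes\Big(I-\frac{\mathbf1\mathbf1^\top}p\Big).
\]
Each of its eigenvalues is either $1/2$ or $(p+1)/2$ times an eigenvalue of $G$. All of them lie in $[m,M]$.

Finally, define the \emph{pattern} of a path to be the array of machines that hold its $p(L+1)$ candidates. The patterns are independent of one another and of the vertex labels. Since $s\ge8r^2$, the pattern of the true path has distinct entries with probability at least $15/16$. For large $N$, the number $D'$ of paths with this pattern is at least $s^{-r}D/2$ with probability at least $15/16$.

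Suppose that both events occur. Condition on all patterns and on the labels of all paths with a different pattern, and reveal this information to everyone. The remaining $D'$ paths are given by independent uniform bijections between known sets. Give Alice the machines that hold their even layers, and give Bob all other machines. This is the parity case of Lemma~\ref{lem:pointer}, with $D'$ in place of $D$. Its size condition follows from $D'\ge9C_0L^6K\log D$, which holds when $c'(r,s)$ is small enough. So the probability that the protocol has cost at most $K$ and escapes the bound \eqref{eq:floor} is at most $1/16+1/16+1/8=1/4$. \qed

\subsection{Auxiliary Lemmas}

The first lemma is a form of greedy column subset selection.

\begin{lemma}\label{lem:flat}
Given a probability vector $p$ on a finite set of candidates, one can choose at most $b$ of them so that every $u$ orthogonal to their features satisfies $\sum_xp_xu(x)^2\le b^{-1/2}\|u\|^2$.
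\end{lemma}

\begin{proof}
Let $\psi(x)$ be the component of $\phi(x)$ orthogonal to the points chosen so far, and let $\Sigma=\sum_xp_x\psi(x)\otimes\psi(x)$. Initially $\operatorname{tr}\Sigma=1$. Stop if $\Sigma=0$. Otherwise choose the point $z$ that maximizes $\langle\psi(z),\Sigma\psi(z)\rangle$. The $p$-average of this quantity is $\operatorname{tr}\Sigma^2\ge\|\Sigma\|^2$, where $\|\Sigma\|$ is the operator norm. The choice reduces the trace by
\[
\langle\psi(z),\Sigma\psi(z)\rangle/\|\psi(z)\|^2\ge\|\Sigma\|^2 .
\]
It replaces $\Sigma$ by a compression of $\Sigma$, so $\|\Sigma\|$ does not increase. After $b$ choices, $b\|\Sigma\|^2\le1$. For $u$ orthogonal to the chosen features, $\sum_xp_xu(x)^2=\langle u,\Sigma u\rangle$.
\end{proof}

The second lemma adapts the argument of \citet{nisan} to permutations and random ownership. In an \emph{exchange}, both parties send a message at the same time, and either message may be empty.

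\begin{lemma}\label{lem:pointer}
Let $R\ge3$ and $L=36R$. Let $\sigma_1,\dots,\sigma_L$ be independent uniform permutations of $[D]$, and put $v_0=1$ and $v_j=\sigma_j(v_{j-1})$. Assign each vertex $(j,v)$, $0\le j\le L$, to Alice or Bob in one of two ways:
\begin{itemize}
\item by the parity of $j$, or
\item independently of everything else, with a fixed probability $\rho\in[1/3,2/3]$ for Alice.
\end{itemize}
The assignment is public, and for $j<L$ the owner of $(j,v)$ is told $\sigma_{j+1}(v)$. Suppose that a deterministic protocol with $R$ exchanges has at most $e^\kappa$ transcripts, and that each transcript determines a list of at most $\kappa$ labels. There is a universal $C_0$ such that, if $D\ge C_0L^5(\kappa+L\log D)$ and $D\ge2$, the list contains $v_L$ with probability at most $1/8$.
\end{lemma}

\begin{proof}
\emph{Step 1: hidden edges.} Join $(j,v)$ to $(j+1,\sigma_{j+1}(v))$ by a directed edge. Reveal every edge whose ends have the same owner, and call the other edges \emph{hidden}. Given the assignment and the revealed edges, the hidden edges that leave one party's vertices in one layer form a uniform bijection between two known sets. These bijections are independent. If $x$ is the tail of a hidden edge, let $F(x)$ be its head, and let $E(x)$ be the range of the bijection containing it.

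With ownership by parity, $|E(x)|=D$. With random ownership, each of the $2L$ ranges has a binomial size with mean at least $2D/9$. So all ranges have size at least $D/9$, except with probability $2Le^{-D/36}$.

Let $\tau$ be the number of hidden edges on the true path. With ownership by parity, $\tau=L$. With random ownership, every second edge of the path gives one of $18R$ independent trials, each hidden with probability at least $4/9$. Chebyshev's inequality gives $\Pr(\tau\le R)\le8/(49R)<1/18$.

From now on, condition on an assignment and revealed edges for which all $|E(x)|\ge D/9$. For a vertex $z$, let $\iota(z)$ be the vertex reached by following revealed edges for as long as possible. It has the same owner as $z$, and it is either the tail of a hidden edge or a vertex of layer $L$. The map $\iota$ is injective on each layer. Put
\[
x_1=\iota(0,1),\qquad z_t=F(x_t),\qquad x_{t+1}=\iota(z_t)\qquad(1\le t\le\tau).
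\]
The owners of the $x_t$ alternate, and $x_{\tau+1}=(L,v_L)$.

Extend the protocol by empty exchanges. Let $\mathcal H_t$ consist of the first $t$ exchanges and the vertices $z_1,\dots,z_{\min(t,\tau)}$. It determines whether $\tau>t$, and in that case it determines $x_{t+1}$. Each message, and each $z_t$, is a function of the earlier history and of one party's input. The two inputs are therefore independent given $\mathcal H_t$.

\emph{Step 2: most hidden edges stay nearly uniform.} Let $\delta_t(x)$ be the total variation distance between the law of $F(x)$ given $\mathcal H_t$ and the uniform law on $E(x)$. Put $\delta_t(x)=0$ on layer $L$. We claim that
\begin{equation}\label{eq:avg}
\bbE\sum_x\delta_t(x)\le\Lambda:=\sqrt{8LD(\kappa+L\log D)},
\end{equation}
where the sum is over the tails of hidden edges.

The history $\mathcal H_t$ takes at most $e^\kappa D^L$ values. For each value $\omega$ and each $x$, choose a set $E_{\omega,x}\subset E(x)$ whose conditional probability exceeds its uniform probability by $\delta_t(x)$. Put
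\[
Z_\omega=\sum_x\Big(\mathbf1\{F(x)\in E_{\omega,x}\}-\frac{|E_{\omega,x}|}{|E(x)|}\Big).
\]
The left side of \eqref{eq:avg} equals $\bbE Z_{\mathcal H_t}$, which is at most $\bbE\max_\omega Z_\omega$. For fixed $\omega$, the variable $Z_\omega$ has mean zero, and swapping two values of one bijection changes it by at most $2$. Exposing the at most $LD$ values of $F$ one at a time thus gives a martingale with increments bounded by $2$. The Azuma--Hoeffding bound gives $\bbE e^{\lambda Z_\omega}\le e^{2\lambda^2LD}$. Hence, for all $\lambda>0$,
\[
\bbE\max_\omega Z_\omega\le(\kappa+L\log D)/\lambda+2\lambda LD .
\]
Optimizing over $\lambda$ proves \eqref{eq:avg}.

\emph{Step 3: the next hidden edge on the true path stays nearly uniform.} Put
\[
\varepsilon_t=\bbE\big[\mathbf1\{\tau>t\}\,\delta_t(x_{t+1})\big],
\]
so that $\varepsilon_0=0$. Condition on $\mathcal H_t$ with $\tau>t$, and suppose by symmetry that Alice owns $x_{t+1}$. Her next message and $z_{t+1}$ are functions of her input, which is independent of Bob's. For Bob's vertices $x$, the values $\delta_{t+1}(x)$ therefore depend only on Bob's next message. In particular, they are independent of $z_{t+1}$.

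The vertex $\iota(z_{t+1})$ belongs to Bob. Since $0\le\delta_{t+1}\le1$, replacing $z_{t+1}$ by an independent uniform point of $E(x_{t+1})$ changes the conditional mean of $\delta_{t+1}(\iota(z_{t+1}))$ by at most $\delta_t(x_{t+1})$. Because $\iota$ is injective on $E(x_{t+1})$,
\[
\bbE\big[\delta_{t+1}(\iota(z_{t+1}))\mid\mathcal H_t\big]\le\delta_t(x_{t+1})+\frac9D\,\bbE\Big[\sum_x\delta_{t+1}(x)\Bigm|\mathcal H_t\Big].
\]
By \eqref{eq:avg}, $\varepsilon_{t+1}\le\varepsilon_t+9\Lambda/D$. Hence $\varepsilon_t\le9L\Lambda/D$ for $t\le L$.

\emph{Step 4: conclusion.} For $t\ge R$, the list is determined by $\mathcal H_t$. If $\tau=t+1$ and the list contains $v_L$, then $z_{t+1}$ is one of the at most $\kappa$ points of $E(x_{t+1})$ that $\iota$ maps to a listed vertex of layer $L$. This event has probability at most $\varepsilon_t+9\kappa/D$. Sum over $R\le t<L$ and add the two exceptional events of Step 1. The list contains $v_L$ with probability at most
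\[
\frac1{18}+2Le^{-D/36}+\frac{9L^2\Lambda}D+\frac{9L\kappa}D .
\]
Since $L^2\Lambda/D\le\sqrt{8/C_0}$, this is at most $1/8$ when $C_0$ is large enough.
\end{proof}

\end{document}
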